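# Real-Time Learning of Optimal Auctions with Minimal Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller who learns from a fast stream of bids is limited by storage as well as by data. We determine how much memory it takes to learn Myerson's revenue-optimal auction. For any fixed number of at least two bidders, with arbitrary independent values in $[0,1]$, a revenue loss of $\varepsilon$ requires $\Theta(\varepsilon^{-1/2}\log(1/\varepsilon))$ bits. One algorithm attains this memory, the optimal number of samples and constant update time simultaneously, although it has too little memory to hold an $\varepsilon$-accurate description of a single bid distribution. Consequently, regret $O(\sqrt T)$ takes $\Theta(T^{1/4}\log T)$ bits. Up to logarithmic factors, the bounds are also tight in the number of bidders and for monotone hazard rates. The algorithm extends to matroid and position auctions.

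## Introduction

Advertising exchanges observe far more bids than they can keep. Myerson (1981) showed how to maximise revenue when the bid distributions are known, and the number of samples needed to replace this knowledge is well understood (Guo et al., 2019). The storage needed is not.

**Optimal vs. real-time.** Croissant, Abeille and Calauzènes (2020) asked for learning algorithms whose memory and update time do not grow with the stream. They obtained one by giving up the optimal auction and learning a single monopoly price per bidder. This can forfeit a constant fraction of the revenue. We ask whether such a compromise is forced, and how much revenue additional memory recovers.

**The cost of memory.** Suppose that the seller has seen $t$ auctions among $n$ bidders and stores $K$ words per bidder. We show that, up to logarithmic factors, the best guarantee on her loss against Myerson's auction is
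$$
\frac1{K^2}+\Big(\frac nt\Big)^{p},
$$
where $p=1/2$ for arbitrary distributions and $p=2/3$ under a monotone hazard rate. With bounded memory the loss therefore cannot vanish. However, memory and data do not trade against each other. The least memory that can describe a good auction also suffices to learn it at the batch rate.

**Structure of the paper.** Sec. 1 gives the model and Sec. 2 reviews earlier work. Sec. 3 reduces the optimal auction to a small family of monopoly prices, which Sec. 4 learns from a stream. Sec. 5 gives matching lower bounds, and Sec. 6 treats regret and non-stationary bidders. Full proofs are in the appendices.

## 1 Setting

In each auction, bidder $i\in\{1,\dots,n\}$ independently draws a value $b_i\in[0,1]$ from an unknown distribution $F_i$. The seller runs a *truthful* auction, meaning one that is dominant-strategy incentive compatible and individually rational on $[0,1]^n$. Bidders report their values and the seller observes all of them.

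The feasible allocations form a polymatroid $\{x\ge0:\sum_{i\in A}x_i\le\rho(A)\ \forall A\}$. Here $\rho$ is monotone and submodular, $\rho(\emptyset)=0$ and $\rho(\{i\})\le1$. This covers matroids and position auctions. A *single item* corresponds to $\rho(A)=\min(1,|A|)$. The *loss* of an auction is $\mathrm{OPT}$, the best expected revenue of a truthful auction, minus its own expected revenue.

**Profit at a cost.** Let $q_i(r)=\mathbb P(b_i\ge r)$. For a cost $c\in[0,1]$, define
$$
\Pi_i(r,c)=(r-c)\,q_i(r),\qquad g_i(c)=\max_r\Pi_i(r,c).
$$
The price $r=\infty$ is allowed and earns $0$. Some results use the following assumption, which for a density means a non-decreasing hazard rate.

**(MHR)** Each $q_i$ is log-concave on $[0,1]$.

We set $p=2/3$ when (MHR) is assumed and $p=1/2$ otherwise.

**Resources.** Memory includes the description of the auction being run. Upper bounds are for a word RAM with $\Theta(\log t)$-bit words, and *update time* is the worst-case work spent on learning per bid. Lower bounds count only the bits kept between auctions. For them, computation, random bits and the round number are free.

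Throughout, $C$ denotes a large absolute constant that may change between occurrences. The notations $\tilde O$ and $\tilde\Omega$ hide polylogarithmic factors.

## 2 Related work, challenges and contributions

### 2.1 Related Work

Cole and Roughgarden (2014) began the study of the sample complexity of optimal auctions. Morgenstern and Roughgarden (2015) and Devanur et al. (2016) approximate the optimal auction with about $1/\varepsilon$ levels per bidder. Guo et al. (2019) show that $\tilde O(n/\varepsilon^2)$ samples suffice on $[0,1]$ and that $\Omega(n/\varepsilon^2)$ are necessary. Their lower bound of the same order for monotone hazard rates uses discrete distributions, which (MHR) excludes. For one bidder under (MHR), the sample complexity is of order $\varepsilon^{-3/2}$ (Huang et al., 2018; Jin et al., 2026). Nedelec et al. (2020) and Jin et al. (2023) point to running time and storage as drawbacks of learning Myerson's auction. We know of no earlier tight bound on the storage.

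Two earlier square-root laws are the closest to ours. When the distributions are known, restricting bidders to $K$ messages loses $O(K^{-2})$ (Blumrosen et al., 2007; see also Wilson, 1989). Paes Leme et al. (2023) show that a regular distribution can be described to Lévy distance $\varepsilon$ with about $\varepsilon^{-1/2}$ bits, and learnt from $\tilde O(\varepsilon^{-5/2})$ pricing queries. They also show that an arbitrary distribution needs $\Omega(1/\varepsilon)$ bits. Neither result gives a sample-optimal streaming learner.

For unstructured experts, less memory forces slower learning (Srinivas et al., 2022; Peng and Rubinstein, 2023). In contrast, Lebeda and Tětek (2024) test identity in Kolmogorov distance with optimal samples and polylogarithmic space. We borrow their observation that light intervals can be measured one after another, because each needs few samples. Our selection rule is a form of Dudley's (1974) approximation of convex sets, which is standard in geometric streaming (Chan, 2006). The view of optimal auctions as monopoly pricing goes back to Bulow and Roberts (1989).

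### 2.2 Challenges

**The distribution does not fit.** The usual approach estimates each $F_i$ and then optimises. The estimate alone takes $\Omega(1/\varepsilon)$ bits. Without regularity, the few prices that matter can lie anywhere, and local search need not find them.

**Errors across bidders.** Making each bidder's profit accurate to $\varepsilon/n$ would waste polynomial factors in $n$. A bidder's error must instead be charged in proportion to his contribution to the revenue.

**Arbitrary auctions.** A memory lower bound has to cover randomised auctions, and also auctions that use the current bids to help decode their stored state.

### 2.3 Contributions

**A learner that is optimal in three resources.** The algorithm REPLAY keeps a coarse histogram of a sample. It then uses fresh bids to reconstruct the fine structure of that sample, one piece at a time. It retains only the best prices of about $K$ fictitious sellers with quadratic production costs (Thm. 1).

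**Matching lower bounds.** Loss $\varepsilon$ requires $\Omega(n\varepsilon^{-1/2}\log(1/\varepsilon))$ bits, even with unlimited data. The exponent $1/2$ persists under the smoothness and hazard rate assumptions of Croissant et al. (Thm. 2).

| | Update | Words per bidder | Auctions |
|---|---|---|---|
| Guo et al. | batch | $\tilde O(n\varepsilon^{-2})$ | $\tilde O(n\varepsilon^{-2})$ |
| Guo et al. on an $\varepsilon$-grid | $O(1)$ | $O(\varepsilon^{-1})$ | $\tilde O(n\varepsilon^{-2})$ |
| REPLAY | $O(1)$ | $\tilde O(\varepsilon^{-1/2})$ | $O(n\varepsilon^{-2})$ |
| REPLAY under (MHR) | $O(\log(1/\varepsilon))$ | $\tilde O(\varepsilon^{-1/2})$ | $O(n\varepsilon^{-3/2})$ |
| Lower bound | | $\tilde\Omega(\varepsilon^{-1/2})$ | $\tilde\Omega(n\varepsilon^{-1/p})$ |

*Table 1. Resources for loss $\varepsilon\le1/\mathrm{polylog}(n)$ with a single item.*

## 3 From Monopoly Prices to Optimal Auctions

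### 3.1 Price Schedules

A *schedule* is a non-decreasing, right-continuous step function $r:[0,1]\to[0,1]\cup\{\infty\}$ with finitely many steps and $r(1)=\infty$. It recommends a price for each cost. It also assigns to a bid $b$ the *score* $s(b)=\min\{c:r(c)>b\}$.

Given one schedule per bidder, the *schedule auction* orders the bidders by decreasing score, breaking ties by index. Each bidder with a positive score receives his marginal value of $\rho$ in this order. When the other bids are fixed, bidder $i$'s allocation has the form $\sum_k\mu_k\mathbf 1\{b_i\ge r_k\}$ with $\mu_k\ge0$. He pays $\sum_k\mu_kr_k\mathbf 1\{b_i\ge r_k\}$. This auction is truthful.

**Proposition 1.** *Let $r_1,\dots,r_n$ be independent random schedules, and let $\theta,\alpha\ge0$. Suppose that for all $i$ and $c$,*
$$
\mathbb E\big[g_i(c)-\Pi_i(r_i(c),c)\big]\le\theta g_i(c)+\alpha .
$$
*Then, on fresh bids, the schedule auction has expected loss at most $6(\theta\,\mathrm{OPT}+n\alpha)$.*

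*Proof sketch.* The competition faced by a bidder acts as a random cost that is independent of his own data. Submodularity bounds the joint effect of all scoring errors by a sum of single-bidder losses at such costs. See App. A. ∎

### 3.2 A Method Based on Quadratic Costs

Storing the best price for each of $K$ equally spaced costs can lose order $1/K$ at the costs in between. Curving the cost makes this error second order.

**Proposition 2.** *Let $\lambda>0$, and let $(r,q)$ maximise $rq-\gamma q-\lambda q^2$ over a set of pairs that contains $(r^*,q^*)$. Then for every $c$,*
$$
(r-c)q\ \ge\ (r^*-c)q^*-\frac{(\gamma+2\lambda q^*-c)^2}{4\lambda}.
$$

*Proof.* By maximality,
$$
(r-c)q-(r^*-c)q^*\ge(\gamma+2\lambda q^*-c)(q-q^*)+\lambda(q-q^*)^2 .
$$
Minimise the right side over $q$. ∎

We call $(\gamma,\lambda)$ an *anchor*. Take $\lambda=1$ and let $\gamma$ range over a grid of step $1/K$ in $[-2,1]$. The maximisers then contain an $O(K^{-2})$-optimal price for every cost and every distribution. Each of them is a running maximum, so no error accumulates along a stream. Below we use anchors at several scales to obtain the relative error that Prop. 1 asks for.

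## 4 Learning with Stationary Bidders

### 4.1 The Algorithm

Each bidder is treated separately, so we drop the index $i$. Given $n$, an integer $K\ge2$ and $m=2^d$, set
$$
\beta=K^{-2},\qquad\tau=1/n,\qquad\kappa=\min\{1/4,\ m\beta^2\tau/d^4\}.
$$
Prices lie on the grid $\{0,1/m,\dots,1+1/m\}$.

**Algorithm 1 (REPLAY).**

1. **Cells.** Read $m$ bids and round them down to the grid. For each $j\le d$, keep the $\lceil200d/\kappa\rceil$ largest among the first $2^j$. The *boundaries* are $0$, $1+1/m$, and the points $v$ and $v+1/m$ for each kept $v$. Consecutive boundaries delimit *cells*. A cell is *long* if its length exceeds $1/m$.

2. **Histogram.** Read $m$ new bids and count those in each cell. Let $q_m(r)$ be the fraction of these bids that are at least $r$. Set $\hat q=q_m$ at the boundaries.

3. **Scan.** Emit $(r,\hat q(r))$ for every boundary $r$. Then run $\mathrm{Visit}(a,a')$ in all long cells $[a,a')$ in parallel, on the same new bids, with $\eta=\beta(\hat q(a')+\tau)$. The procedure $\mathrm{Visit}(x,y)$ is as follows.
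   - Let $\pi=\hat q(x)-\hat q(y)$. Return if $y-x=1/m$ or $\pi\le\eta$.
   - Let $z$ be a grid point nearest to $(x+y)/2$. Let $f$ be the frequency of $[z,y)$ among the next $\lceil Cd^3\pi/\eta^2\rceil$ bids, rounded down to the grid.
   - Set $\hat q(z)=\min\{\hat q(x),\hat q(y)+f\}$ and emit $(z,\hat q(z))$.
   - Call $\mathrm{Visit}(x,z)$, then $\mathrm{Visit}(z,y)$.

4. **Selection, during the scan.** For each anchor $(\gamma,\lambda)$, keep an emitted pair that maximises $r\hat q-\gamma\hat q-\lambda\hat q^2$. Let $a_j$ be the largest boundary with $\hat q(a_j)\ge2^{-j-2}$. The anchors are
$$
(1-l/K,\ n)\quad\text{for }0\le l\le9K,
$$
$$
(a_j-l2^{-k}/K,\ 2^{j-k})\quad\text{for }0\le l\le6K\text{ and }0\le j,k\le\lceil\log_2n\rceil .
$$

5. **Output.** Let $\hat r(c)$ be the largest maximiser of $(r-c)\hat q(r)$ among the kept prices and $\infty$.

The estimate $\hat q$ is non-increasing by construction. Hence $\hat r$ is a schedule, and $\hat r(c)>c$. The algorithm uses neither $\rho$ nor any knowledge of whether (MHR) holds.

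### 4.2 Finite-time Guarantees

Let $\Pi_m(r,c)=(r-c)q_m(r)$ be the empirical profit on the sample of Step 2. That sample is never stored, yet REPLAY nearly maximises $\Pi_m$ at every cost.

**Proposition 3.** *Suppose that $d\ge C$ and $m\beta\tau\ge d^6$. With probability at least $1-1/m$, REPLAY reads $O(m)$ bids and, for all $c\in[0,1]$,*
$$
\Pi_m(\hat r(c),c)\ge\max_r\Pi_m(r,c)-C\beta\,(g(c)+\tau).
$$

**Proposition 4.** *Fix $c$ and $\delta\ge0$. Let $\hat r\ge c$ be a random price that maximises $\Pi_m(\cdot,c)$ to within $\delta$ on an event $\mathcal E$. Then*
$$
\mathbb E\big[(g(c)-\Pi(\hat r,c))\mathbf 1_{\mathcal E}\big]\le2\delta+C\,g(c)^{1-p}m^{-p}.
$$

Together with Prop. 1, these give the upper bound.

**Theorem 1.** *Let $K\ge2$, $t\ge2$ and $t\ge CnK^2\log^6t$, and put $\chi=1+nK^4/t$. For a suitable $m=\Theta(t)$, REPLAY ends within $t$ auctions. It has update time $O(\log 2\chi)$ and uses*
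$$
O\big(K\log^2(2n)+\chi\log^7t\big)
$$
*words per bidder. In every polymatroid, the resulting schedule auction has expected loss at most*
$$
C\left(\frac{1+\mathrm{OPT}}{K^2}+\mathrm{OPT}^{1-p}\Big(\frac nt\Big)^p\right).
$$

*Proof sketch.* The scan measures an interval for a time proportional to its mass. Each depth of the recursion therefore has the same cost, however many intervals it contains. The logarithms from the union bounds are absorbed by making the cells smaller. They enter the second memory term and leave the sample size untouched. See App. B. ∎

## 5 Lower Bounds

**Theorem 2.** *Consider a single item and $n\ge2$ bidders, and let $M,t\ge1$. For each bound below, there is a prior over $(F_1,\dots,F_n)$ under which every seller who keeps $M$ bits and has seen at most $t$ auctions has at least that expected loss:*

*(a) $1/(CK^2)$, for any integer $K\ge2$ such that $M\le nK\log_2(K)/10$;*

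*(b) $C^{-1}\min\{1,\sqrt{n/t}\}$;*

*(c) $(C\log^2n)^{-1}\min\{1,\ (n/M)^2+(n/t)^{2/3}\}$.*

*In (c), every $F_i$ is $\mathcal C^2$, has a positive density on $(0,1)$, and has a hazard rate with derivative at least $1$.*

*Proof sketch.* We prove a converse to Prop. 1. One known bidder supplies a random cost, and a good auction must offer each other bidder a nearly optimal price at that cost. In (a), these prices reveal $K$ atoms per bidder, each to $\log_2K$ bits. See App. C. ∎

Bound (b) is due to Guo et al. (2019). We include it because it follows from the same lemma.

Taking $K=\Theta(\varepsilon^{-1/2})$ and $t=\Theta(nK^{2/p})$ in Thm. 1 gives Table 1. For fixed $n$ and $p=1/2$ we have $\chi=O(1)$ and $\log^7t=O(K)$, so no logarithmic gap remains.

**Corollary 1.** *Fix $n\ge2$ and a single item, and let $\varepsilon\to0$. Expected loss $\varepsilon$ for all distributions on $[0,1]$ is achieved with $O(\varepsilon^{-2})$ auctions, $O(\varepsilon^{-1/2}\log(1/\varepsilon))$ bits and $O(1)$ update time. None of these orders can be improved, even if the other two resources are unlimited.*

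## 6 Regret and Non-stationary Bidders

Fix $n\ge2$ and a single item. The *regret* is the sum of the expected losses over $T$ auctions, each measured against the optimal auction for the current distributions.

**Corollary 2.** *For stationary bidders, the minimax regret is $\Theta(\sqrt T)$. Attaining it requires $\Omega(T^{1/4}\log T)$ bits, and $O(T^{1/4}\log T)$ bits suffice with $O(1)$ update time. Under (MHR), the minimax regret is $\Theta(T^{1/3})$. Attaining it requires $\Omega(T^{1/3})$ bits, and $\tilde O(T^{1/3})$ bits suffice.*

In particular, by Thm. 2(a), a seller with $O(1)$ words of $O(\log T)$ bits has worst-case regret $\tilde\Omega(T)$.

**Corollary 3.** *Suppose that the sequence of distributions is fixed in advance and has at most $\nu$ stationary phases, with $\nu$ and $T$ known. Regret $O(\sqrt{\nu T}\log T)$ is achieved with $(T/\nu)^{1/4}\,\mathrm{polylog}(T)$ bits. Both bounds are optimal up to $\mathrm{polylog}(T)$ factors.*

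*Proof.* See App. D for both corollaries. ∎

## 7 Discussion

A seller with $K$ words per bidder loses about $K^{-2}$ against Myerson's auction in the worst case. She can reach this level with as few samples as a seller who stores every bid.

**Remaining factors.** The bounds match up to constants for fixed $n$ and arbitrary distributions. Polylogarithmic gaps remain when $n$ grows, and in the memory under (MHR). We have not optimised the $\log^7t$ term, which would dominate at practical horizons. Constant update time refers to learning: running the auction still takes a binary search in each bidder's schedule.

**Extension to other feedback.** We assumed independent bidders who bid truthfully in each round and whose bids are all observed. Our results do not determine the memory needed with censored bids, or with bidders who try to influence what the seller learns.

## A Proofs of Sec. 3

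### A.1 Reminders on Virtual Values and Polymatroids

Represent $b_i$ by a uniform quantile $u_i$, so that $b_i\ge r$ if and only if $u_i\le q_i(r)$. Let
$$
R_i(u)=\min_{c\in[0,1]}\big(g_i(c)+cu\big),\qquad\phi_i=R_i'(u_i)\in[0,1].
$$
Thus $\phi_i$ is the positive part of the ironed virtual value. The function $R_i$ is concave, $R_i(0)=0$, and $R_i(q_i(r))\ge rq_i(r)$. Hence
$$
\mathbb E[\phi_i\mathbf 1\{b_i\ge r\}]\ge rq_i(r),\qquad
\mathbb E(\phi_i-c)^+=\max_u\big(R_i(u)-cu\big)=g_i(c).\tag{1}
$$

For scores $w\in[0,1]^n$, let $x(w)$ be the greedy allocation of Sec. 3.1. By Edmonds (1970),
$$
W(w):=\max_{x\text{ feasible}}\langle w,x\rangle=\langle w,x(w)\rangle=\int_0^1\rho(\{i:w_i>c\})\,dc .
$$
So $W$ is convex, has subgradient $x(w)$ at $w$, and is submodular for the coordinatewise order. Submodularity implies that, when all coordinates of $w'-w$ have the same sign,
$$
W(w')-W(w)\le\sum_i\big[W(w_i',w_{-i})-W(w)\big].\tag{2}
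$$
Finally, Myerson's theorem states that $\mathrm{OPT}=\mathbb E\,W(\phi)$. See Hartline, Ch. 3, for its quantile form.

### A.2 Proof of Prop. 1

Define
$$
D_i(w)=W(\phi_i,w_{-i})-W(w)-(\phi_i-w_i)x_i(w)\ge0,\qquad D=\sum_iD_i .
$$

**Lemma 1.** *Let $\phi,s\in[0,1]^n$, $e^+=(s-\phi)^+$, $e^-=(\phi-s)^+$, and $w^{jk}=\phi+\frac j2e^+-\frac k2e^-$ for $j,k\in\{0,1,2\}$. Then*
$$
W(\phi)-\langle\phi,x(s)\rangle\le2D(s)+D(w^{20})+2D(w^{12}).
$$

*Proof.* Write $G_{jk}=W(w^{jk})$, and let $D^\pm$ be the sum of the $D_i$ over those $i$ with $e_i^\pm>0$. By (2),
$$
\begin{aligned}
G_{0k}-G_{2k}+\langle e^+,x(w^{2k})\rangle&\le D^+(w^{2k}),\\
G_{j0}-G_{j2}-\langle e^-,x(w^{j2})\rangle&\le D^-(w^{j2}).
\end{aligned}\tag{3}
$$
Add these inequalities at $w^{22}=s$ and use $\langle s,x(s)\rangle=G_{22}$. This gives
$$
W(\phi)-\langle\phi,x(s)\rangle\le D(s)+X,\qquad X=G_{00}+G_{22}-G_{02}-G_{20}.
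$$
The subgradient inequalities at $w^{2k}$ and $w^{12}$, combined with (3), give
$$
A_k:=G_{0k}-2G_{1k}+G_{2k}\le D(w^{2k}),\qquad B:=G_{10}-2G_{11}+G_{12}\le D(w^{12}).
$$
Finally, $X=A_0+A_2+2B-2(G_{02}+G_{20}-2G_{11})$, and the last bracket is non-negative by convexity. ∎

Now let $s$ be the vector of scores, and let $w$ be one of $s,w^{20},w^{12}$. Each $w_i$ lies between $\phi_i$ and $s_i$, and depends only on $(u_i,r_i)$.

Fix $w_{-i}$. As a function of bidder $i$'s score $y$,
$$
x_i=\sum_k\mu_k\mathbf 1\{y\succ c_k\},\qquad W(y,w_{-i})=W(0,w_{-i})+\sum_k\mu_k(y-c_k)^+ .
$$
Here $\mu_k\ge0$ and $\sum_k\mu_k\le1$. Each $\succ$ is $>$ or $\ge$ according to the tie-breaking, and it is $>$ when $c_k=0$. All these objects are independent of $(u_i,r_i)$. Substitution gives
$$
D_i(w)=\sum_k\mu_k\big[(\phi_i-c_k)^+-(\phi_i-c_k)\mathbf 1\{w_i\succ c_k\}\big].\tag{4}
$$

The event $s_i\succ c_k$ equals $\{b_i\ge r_{ik}\}$, where $r_{ik}=r_i(c_k)$ for $>$ and $r_{ik}=r_i(c_k-)$ for $\ge$. By dominated convergence and continuity of $g_i$, the hypothesis also holds for these left limits. Put
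$$
L(w)=\sum_i\mathbb E\sum_k\mu_k\big[g_i(c_k)-\Pi_i(r_{ik},c_k)\big].
$$
Replacing $w_i$ by $s_i$ in a bracket of (4) can only increase it, because $w_i$ lies between $\phi_i$ and $s_i$. So (1) gives $\mathbb ED(w)\le L(w)$. For $w=s$, the same computation gives the identity
$$
L(s)-\mathbb ED(s)=\mathbb E\langle\phi,x(s)\rangle-\mathbb E[\text{revenue}].\tag{5}
$$

By (4), $\sum_k\mu_k(\phi_i-c_k)^+\le D_i(w)+\phi_ix_i(w)$. The hypothesis, independence and (1) therefore yield
$$
L(w)\le n\alpha+\theta\sum_i\mathbb E\sum_k\mu_kg_i(c_k)\le n\alpha+\theta\big(L(w)+\mathrm{OPT}\big).
$$
If $\theta\le1/6$, it follows that $L(w)\le\frac65(n\alpha+\theta\,\mathrm{OPT})$. By Lemma 1 and (5), the expected loss is at most $2L(s)+L(w^{20})+2L(w^{12})$, which proves the claim. If $\theta>1/6$, the claim holds because revenue is non-negative. ∎

## B Proofs of Sec. 4

### B.1 Proof of Prop. 3

Write $Q(r)=q(r)+\tau$. The hypotheses give $\beta\le\kappa\le1/4$ and $m\kappa\tau\ge d^6$.

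**Cells.** We claim that, with high probability, every long cell $[a,a')$ satisfies
$$
q(a)-q(a')\le\kappa Q(a').\tag{6}
$$
Fix a grid point $a'$ with $q(a')+\kappa Q(a')\le1$, since otherwise (6) is automatic. Consider a prefix of Step 1 whose length is a power of two between $8d/(\kappa Q(a'))$ and twice that number. This length is at most $m$.

Except with probability $e^{-8d}$, some bid of the prefix has its quantile in $(q(a'),\,q(a')+\kappa Q(a')]$. The number of quantiles below the right end of this interval has mean at most $32d/\kappa$. By Chernoff's bound, it exceeds $200d/\kappa$ with probability at most $e^{-8d}$. Outside these two events, that bid is kept. If (6) failed, the bid would lie in $[a,a')$, and the cell would have length $1/m$.

**Histogram.** By Bernstein's inequality, a grid interval of mass $\pi$ has empirical mass within $3(\sqrt{\pi d/m}+d/m)$ of $\pi$, except with probability $m^{-5}$. Assume that this holds for all grid intervals. Since $m\tau\ge d^6$, every grid point satisfies
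$$
|q_m(r)-q(r)|\le Q(r)/4.\tag{7}
$$
By (6) and $\kappa\le m\beta^2\tau/d^4$, every grid point $r$ of a long cell $[a,a')$ satisfies
$$
|(q_m-q)(r)-(q_m-q)(a')|\le\beta Q(a').\tag{8}
$$
In particular,
$$
\tfrac34\beta Q(a')\le\eta\le\tfrac54\beta Q(a'),\qquad\hat q(a)-\hat q(a')\le2\kappa Q(a').\tag{9}
$$

**Scan.** In a long cell, let $e(r)=\hat q(r)-q(r)-(q_m-q)(a')$. Then $e(a')=0$ and $|e(a)|\le2\eta$. Call a measurement $f$ *accurate* if it is within $\eta/d$ of the mass of $[z,y)$. After an accurate measurement,
$$
\min\{e(x),\,e(y)-\eta/d\}\le e(z)\le e(y)+\eta/d .
$$
The recursion has depth at most $d+1$. So $|e|\le4\eta$ at all points emitted in the cell, as long as all measurements are accurate.

In that case, the interval $[x,y)$ of the next call has mass at most $\pi+8\eta$. This is at most $9\pi$ if a measurement is made. The measurement uses bids that are independent of the past. By Bernstein's inequality, and since $1/m\le\eta/(2d)$, it is accurate except with probability $m^{-5}$. There are at most $m$ measurements. All the failure probabilities so far sum to at most $1/m$, and we now exclude these failures.

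By (8) and (9), every emitted $r$ satisfies
$$
|\hat q(r)-q_m(r)|\le6\beta Q(r).\tag{10}
$$
A grid point $r$ that is not emitted lies in a terminal interval $[x,y)$ with $\pi\le\eta$, whose mass is at most $9\eta$. Hence, for every grid point $r$, there is an emitted $y\ge r$ with
$$
\hat q(y)\ge q_m(r)-18\beta Q(r).\tag{11}
$$

At each depth in a cell, the values of $\pi$ sum to at most $2\kappa Q(a')$. The cell therefore finishes after
$$
O\big(d^4\kappa Q(a')/\eta^2\big)=O\big(d^4\kappa/(\beta^2\tau)\big)=O(m)
$$
bids, and it emits $O(d\kappa/\beta)$ pairs. There are $O(d^2/\kappa)$ cells, so $O(d^3K^2)$ pairs are emitted in total.

**Selection.** Fix $c$, and let $G\ge0$ be the maximum of $(r-c)\hat q(r)$ over all emitted pairs. By (7) and (10), $G\le3(g(c)+\tau)$. We claim that
$$
(\hat r(c)-c)\,\hat q(\hat r(c))\ge G-\beta(G+\tau).\tag{12}
$$
We may assume that $G>0$. Let $(r^*,q^*)$ attain it, and put $h=r^*-c\in(0,1]$.

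If $q^*\le4\tau$, then $c-2nq^*\in[-8,1]$. By Prop. 2, some anchor with $\lambda=n$ loses at most $\beta\tau/4$.

Otherwise, choose $j$ with $2^{-j-1}<q^*\le2^{-j}$, so that $j\le\log_2n$. Let $k\le\lceil\log_2n\rceil$ be the largest integer with $2^{-k}\ge h$, so that $2^{-k}\le\max(2h,\tau)$.

We have $a_j\ge r^*$. This is clear if $r^*$ is a boundary. If $r^*$ is inside a long cell $[a,a')$, then (7) and (9) give $q^*\le\hat q(a')+\frac23(\hat q(a')+\tau)$. Hence $\hat q(a')\ge q^*/2$ and $a_j\ge a'$.

Also $(a_j-c)2^{-j-2}\le G\le h2^{-j}$, so $c\le a_j\le c+4h$. With $\lambda=2^{j-k}$, the number $c-2\lambda q^*$ thus lies in $[a_j-6\cdot2^{-k},\,a_j]$. Some anchor with this $\lambda$ has $\gamma$ within $2^{-k}/K$ of it. By Prop. 2, that anchor loses at most $\beta2^{-j-k}/4\le\beta(G+\tau)$. This proves (12).

**Conclusion.** Rounding a price down to the grid lowers $\Pi_m$ by at most $1/m\le\beta\tau$, where a price that falls below $c$ is replaced by $\infty$. Moreover, $(r-c)Q(r)\le g(c)+\tau$ for $c\le r\le1$. So (11) gives
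$$
G\ge\max_r\Pi_m(r,c)-19\beta(g(c)+\tau).
$$
Combining this with (12) and (10) proves the proposition. ∎

### B.2 Proof of Prop. 4

Let $\xi(u)$ be the empirical distribution function of the $m$ quantiles, minus $u$. Then $q_m(r)-q(r)=\xi(q(r))$. The process $\xi(u)/(1-u)$ is a martingale, so Doob's inequality gives $\mathbb E\sup_{u\le v}\xi(u)^2\le8v/m$ for $v\le1/2$. The increments of $\xi$ are stationary. Hence, for every interval $I\subseteq[0,1]$,
$$
\mathbb E\sup_{u,u'\in I}|\xi(u)-\xi(u')|^2\le C|I|/m.\tag{13}
$$
Write $g=g(c)$. The claim is trivial if $g=0$.

**Arbitrary distributions.** If $r-c\in(2^{-j-1},2^{-j}]$, then $q(r)\le2^{j+1}g$. By (13),
$$
\mathbb E\sup_{r\ge c}|\Pi_m(r,c)-\Pi(r,c)|\le C\sum_{j\ge0}2^{-j}\sqrt{2^jg/m}\le C\sqrt{g/m}.
$$
On $\mathcal E$, the loss is at most $\delta$ plus twice this supremum.

**Under (MHR).** We use the usual cube-root localisation (Kim and Pollard, 1990). Let $r^*$ be optimal at cost $c$, and put $q^*=q(r^*)\ge g$ and $N=mq^*$. Describe a price $r\ge c$ by
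$$
y=\frac{r-c}{r^*-c},\qquad z=\frac{q(r)}{q^*},\qquad\Delta(r)=1-\frac{\Pi(r,c)}g=1-yz .
$$
Concavity of $\log q$ and optimality of $r^*$ give $z\le e^{1-y}$. Therefore
$$
\Delta\ge1-ye^{1-y},\qquad\Delta\ge1-z+z\log z\ge(z-1)^2/(2e).
$$
So $\Delta\le v\le1/4$ implies $y\le2$ and $|y-1|+|z-1|\le C\sqrt v$.

Let $\zeta(z)=\xi(q^*z)/q^*$, so that $(\Pi_m-\Pi)/g=y\zeta(z)$. Define
$$
\Psi(v)=\sup_{\Delta(r)\le v}|y\zeta(z)-\zeta(1)|.
$$
We claim that $\mathbb E\Psi(v)^2\le C\sqrt v/N$ for all $v>0$.

- For $v\le1/4$, apply (13) to the bound $|y\zeta(z)-\zeta(1)|\le2|\zeta(z)-\zeta(1)|+|y-1||\zeta(1)|$.
- For $v>1/4$, split the prices according to $y\in[j,j+1]$. Then (13) gives $\mathbb E\sup(y\zeta(z))^2\le C\sum_j(j+1)^2e^{1-j}/N\le C/N$.

Let $Y=\sup_{v>0}(\Psi(v)-v/2)$ and $v_j=2^jN^{-2/3}$. Using $\Psi-v/4\le\Psi^2/v$, we obtain
$$
Y\le\Psi(v_0)+\sum_{j\ge1}\Psi(v_j)^2/v_j,\qquad\text{so}\qquad\mathbb EY\le CN^{-2/3}.
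$$
On $\mathcal E$, we have $\Delta(\hat r)\le\delta/g+\Delta(\hat r)/2+Y$. The loss $g\Delta(\hat r)$ is thus at most $2\delta+2gY$. Finally, $gN^{-2/3}\le g^{1/3}m^{-2/3}$. ∎

### B.3 Proof of Thm. 1

Let $m$ be the largest power of two below $t/C'$, where the absolute constant $C'$ is fixed below. The assumption on $t$ implies the hypotheses of Prop. 3.

**Memory.** There are $O(d^2/\kappa)=O(\chi d^6)$ cells, each with a stack of $O(d)$ words. There are $O(K\log^2(2n))$ anchors, each with one pair. The output is no larger.

**Work.** Step 1 takes amortised $O(1)$ time per bid, using a buffer of double size and linear-time selection. In Steps 2 and 3, a bid affects only the counter of its own cell. A fusion tree on $N$ keys uses $O(N)$ words and finds a predecessor in time $O(1+\log N/\log d)$ (Fredman and Willard, 1993). It therefore locates the cell in time $O(\log2\chi)$. The end times of the measurements are kept in a heap.

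The anchors form $O(d^2)$ families, each consisting of $O(K)$ anchors with the same $\lambda$. Within a family, an emitted pair defines a linear function of $\gamma$. Buffer $K$ pairs at a time, and update each family from the upper envelope of the buffer in time $O(K\log K)$. All work other than reading and locating bids is then $O(d^6K^2)=O(m)$.

**Worst-case updates.** Perform $O(\log2\chi)$ operations per auction, and ignore the bids that arrive while the algorithm is busy. Whether a bid is read depends only on the past, so the bids read are i.i.d. On the event of Prop. 3, the run ends within $C'm\le t$ auctions for a suitable $C'$. If it has not ended by then, output the schedule $\hat r\equiv\infty$.

**Loss.** The failure event contributes at most $g_i(c)/m\le\beta g_i(c)$. So Props. 3 and 4 give
$$
\mathbb E\big[g_i(c)-\Pi_i(\hat r_i(c),c)\big]\le C\beta\,(g_i(c)+1/n)+Cg_i(c)^{1-p}m^{-p}.
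$$
For every $\omega>0$, we have $g^{1-p}m^{-p}\le\omega^pg+\omega^{p-1}/m$. The schedules are independent, because each uses only one bidder's bids. Prop. 1 with $\omega=n/(m\,\mathrm{OPT})$ completes the proof. The case $\mathrm{OPT}=0$ is trivial. ∎

## C Proofs of Sec. 5

### C.1 A Converse to Prop. 1

As in the sample lower bounds of Guo et al. (2019), one known bidder competes with $n-1$ unknown bidders who rarely matter. Let $\sigma_{ik}$, for $2\le i\le n$ and $1\le k\le K$, be independent and uniform on $A\ge2$ symbols. The distribution $F_1$ is fixed, and $F_i$ depends on $(\sigma_{ik})_k$. Let $Y$ consist of the seller's state and her random bits.

**Lemma 2.** *Let $\mathcal C_1,\dots,\mathcal C_K$ be disjoint sets of costs with $\mathbb P(\phi_1\in\mathcal C_k)\ge u$. Suppose that for every $i\ge2$:*

*(i) the restriction of $F_i$ to $[0,1/2)$ does not depend on $\sigma$ and has mass at least $1-1/n$, and $\phi_i\le\inf\bigcup_k\mathcal C_k$ when $b_i<1/2$;*

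*(ii) if $c\in\mathcal C_k$ and $g_i(c)-\Pi_i(r,c)<\Delta$, then $(r,c)$ determines $\sigma_{ik}$.*

*If the mutual information satisfies $I(\sigma;Y)\le(n-1)K\log_2(A)/5$ bits, then the expected loss is at least $nKu\Delta/C$.*

*Proof.* Fix $\sigma$ and the auction, with allocations $x_i$ and payments $P_i$. Given $b_{-i}$, the allocation $x_i$ is monotone in $b_i$, so it is that of a random posted price $r_i$. By the payment identity and individual rationality, $P_i$ is at most the expected payment under that price. A price may be strict, selling only when $b_i>r_i$. Such a price is the limit of ordinary prices decreasing to $r_i$, so (1) and (ii) extend to it.

The loss equals
$$
\mathbb E\big[\max_j\phi_j-\langle\phi,x\rangle\big]+\sum_i\mathbb E[\phi_ix_i-P_i].
$$
By (1), the $i$-th term of the sum is non-negative even conditionally on the other bidders.

Let $B_i$ be the event that $\phi_1\in\bigcup_k\mathcal C_k$ and $b_j<1/2$ for all $j\notin\{1,i\}$. When some $B_i$ holds, at most one $\phi_j$ exceeds $\phi_1$. Since $\sum_jx_j\le1$, we then have
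$$
\max_j\phi_j-\langle\phi,x\rangle\ge\sum_{j\ge2}\big[(\phi_j-\phi_1)^+-(\phi_j-\phi_1)x_j\big],
$$
and every bracket is non-negative. Keep the $i$-th bracket and the term $\phi_ix_i-P_i$ only on $B_i$, and integrate over bidder $i$. This gives
$$
\text{loss}\ge\sum_{i\ge2}\mathbb E\Big[\mathbf 1_{B_i}\big(g_i(\phi_1)-\Pi_i(r_i,\phi_1)\big)\Big].
$$

The event $B_i\cap\{\phi_1\in\mathcal C_k\}$ has probability at least $u/e$. Neither this probability nor the conditional law of $(\phi_1,b_{-i})$ depends on $(\sigma,Y)$. Decoding $(r_i,\phi_1)$ on this event therefore defines a randomised guess of $\sigma_{ik}$ from $Y$. A wrong guess costs at least $\Delta$.

If the guess errs with probability at most $1/10$, Fano's inequality gives $I(\sigma_{ik};Y)\ge0.4\log_2A$. By independence, $\sum_{i,k}I(\sigma_{ik};Y)\le I(\sigma;Y)$. So at least half of the pairs $(i,k)$ have error probability above $1/10$, and each contributes at least $u\Delta/(10e)$. ∎

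We use two bounds on the information. First, $I(\sigma;Y)\le M$. Second, for any fixed distribution $F_0$,
$$
I(\sigma;Y)\le2t\sum_{i\ge2}\max_\sigma\chi^2(F_i\|F_0).\tag{14}
$$

### C.2 Proof of Thm. 2

**(a)** Let $F_1$ be uniform, so that $\phi_1=(2b_1-1)^+$. Put $w=1/(4K)$ and $z_k=1/2+(k-1)w$, and let $\sigma_{ik}\in\{1,\dots,K\}$. Bidder $i$ has atoms at
$$
v_k=z_k+\sigma_{ik}w^2/2\in(z_k,\,z_k+w/8],\qquad\text{with }q_i(v_k)=(1-v_k)/n,
$$
and his remaining mass is at $0$, where $\phi_i=0$. Let $\mathcal C_k=\{c:(1+c)/2\in(z_k,z_k+w/8]\}$, so that $u=w/8$. Condition (i) holds.

At the atoms,
$$
n\,\Pi_i(v_l,c)=\Big(\frac{1-c}2\Big)^2-\Big(v_l-\frac{1+c}2\Big)^2 .
$$
For $c\in\mathcal C_k$, the atom $v_k$ earns at least $1/(32n)$ and beats every other positive atom by at least $3w^2/(4n)$. With $v_0=0$, a price $r\in(v_{l-1},v_l]$ earns $\Pi_i(v_l,c)-(v_l-r)q_i(v_l)$, and $q_i(v_l)\ge1/(4n)$. The remaining prices earn at most $0$.

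A loss below $\Delta=w^2/(8n)$ thus forces $r\in(v_k-w^2/2,\,v_k]$, which determines $\sigma_{ik}$. Lemma 2 with $A=K$ gives a loss of at least $Kw^3/C\ge1/(CK^2)$.

**(b)** Take $K=1$, $b_1\equiv1/2$, $\mathcal C_1=\{1/2\}$ and $u=1$. Bidder $i$ takes the values $0$, $3/4$ and $1$, with
$$
q_i(3/4)=1/n,\qquad q_i(1)=(1+\sigma_i\delta)/(2n),\qquad\sigma_i=\pm1 .
$$
At cost $1/2$, a price that loses less than $\Delta=\delta/(4n)$ exceeds $3/4$ if and only if $\sigma_i=1$. The $\chi^2$-divergence from the distribution with $\delta=0$ is $\delta^2/n$. By (14), Lemma 2 applies with $\delta=\min\{1,\sqrt{n/t}\}/4$.

**(c)** Let $F_1$ be uniform. Put $a=1+\lceil\log_2n\rceil$, $w=1/(4aK)$, $z_k=1/2+(k-1)w$ and $J=[1/2,\,1/2+1/(4a)]$. Fix a smooth non-zero function $\psi$ supported in $(0,1)$, with $|\psi|,|\psi'|,|\psi''|\le1$. For $\sigma_{ik}=\pm1$, let $q_i=e^{-H}$, where
$$
H_0(v)=-a\log(1-v)+e^{a(v-1/2)}-e^{-a/2},
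$$
$$
H(v)=H_0(v)+a^2w^2\sum_k\sigma_{ik}\,\psi\Big(\frac{v-z_k}w\Big).
$$
Then $H''\ge a$ everywhere, and $q_i$ is $(1-v)^a$ times a smooth positive function. This gives the stated regularity. On $J$ we have
$$
3a\le H_0'\le4a,\qquad H_0''\le5a^2,\qquad2a\le H'\le5a,\qquad1/(Cn)\le q_i\le1/n .
$$
In particular, the density $f$ is at least $a/(Cn)$ on $J$.

The virtual values $V=v-1/H'$ and $V_0=v-1/H_0'$ are increasing, and $\phi_i=V(b_i)^+$. On $J$, we have $V_0\ge1/4$ and $1\le V_0'\le2$. On $[z_k,z_k+w]$,
$$
V-V_0=\sigma_{ik}\,a^2w\,\psi'\Big(\frac{v-z_k}w\Big)\Big/(H'H_0').
$$
So there are an absolute constant $c_1>0$ and fixed intervals $I_k\subset(z_k,z_k+w)$, of length $c_1w$, on which $\sigma_{ik}(V-V_0)\ge3c_1w$. Set $\mathcal C_k=V_0(I_k)$. Then (i) holds, we may take $u=c_1w/2$, and
$$
\sigma_{ik}(V(v)-c)\ge c_1w\qquad\text{for all }v\in I_k,\ c\in\mathcal C_k .
$$
We have $\partial_r\Pi_i(r,c)=-(V(r)-c)f(r)$. So if $\sigma_{ik}=1$, every price at or above the midpoint of $I_k$ loses at least $\Delta=aw^2/(Cn)$. If $\sigma_{ik}=-1$, so does every price at or below the midpoint. This is (ii).

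Let $F_0=1-e^{-H_0}$. The density ratio between $F_i$ and $F_0$ is $1+O(1/K)$ on $J$ and $1$ elsewhere. Hence $\chi^2(F_i\|F_0)\le C/(nK^2)$, and
$$
I(\sigma;Y)\le\min\{M,\ Ct/K^2\}.
$$
Lemma 2 therefore applies with $K=\lceil C\min\{M/n,(t/n)^{1/3}\}\rceil$. It gives a loss of at least $aKw^3/C\ge1/(Ca^2K^2)$. ∎

## D Proofs of Sec. 6

**Cor. 2.** Use epochs of length $t=2^j$. In each, run REPLAY with $K=\lceil t^{p/2}\rceil$ while selling with the auction learnt in the previous epoch. For fixed $n$, Thm. 1 applies to all but a bounded number of epochs. The regret is $O(\sum_j2^{j(1-p)})=O(T^{1-p})$. The resource bounds follow because $\chi=O(1)$ for $p=1/2$ and $\chi=O(K)$ for $p=2/3$.

Conversely, each prior of Thm. 2 with $t=T$ bounds the loss in every round. Parts (b) and (c) give regret $\Omega(T^{1-p})$. Regret $O(T^{1-p})$ requires an average loss of $O(T^{-p})$, so parts (a) and (c) give the memory bounds. ∎

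**Cor. 3.** For each $j$ with $2^j\le T/\nu$, cut time into blocks of length $2^j$ and run REPLAY with $K=\lceil2^{j/4}\rceil$ on each block. Expert $j$ proposes the auction learnt on its last complete block, or an arbitrary truthful auction if there is none or Thm. 1 does not apply. If that block lies within the current phase, the expert's expected loss is $O(2^{-j/2})$.

Consider the comparator that, $s$ auctions into a phase, follows the largest available $j$ with $2^{j+1}\le s$, or $j=0$ if there is none. It switches $O(\nu\log T)$ times. Its loss in that auction is $O((s+1)^{-1/2}+\sqrt{\nu/T})$, which sums to $O(\sqrt{\nu T})$.

Since all bids are observed, so is every expert's revenue. With $N$ experts and rewards in $[0,1]$, Fixed Share keeps $N$ weights and has expected regret $O(\sqrt{kT\log(NT)})$ against sequences with at most $k$ switches (Herbster and Warmuth, 1998; Cesa-Bianchi and Lugosi, 2006, Ch. 5). This gives the upper bound.

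For the lower bound on regret, draw the instance of Thm. 2(b) afresh in each of $\nu$ phases of nearly equal length. For the lower bound on memory, apply Thm. 2(a) in every round. ∎
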